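\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\For}{\mathsf{For}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TR}{\mathcal{TR}}
\newcommand{\LV}{\mathbb{LV}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\Nm}{\mathsf{Nm}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Cell}{\mathsf{Cell}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Neq}{\mathsf{Neq}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Src}{\mathit{Src}}
\newcommand{\Lk}{\mathit{Link}}
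\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\by}{\ \big/\ }

\title{The tableau metatheorem for propositional logics\\ and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tableau metatheorem of Jarmu\.zek and Gor\'e states that semantic consequence, branch consequence and the existence of a closed tableau coincide whenever rules and models are sound with respect to each other. We show that it fails under its printed definitions, prove it for rules generated by finite patterns, and extend it, under one more condition on models, to global consequence. Our main result is a converse. Suppose that there are finitely many connectives, and allow auxiliary symbols and a conservative enlargement of the class of models. Then the hypotheses of the metatheorem can be met by finitely many rule schemata with the subformula property exactly when the logic is finitary, structural and recursively enumerable. For such a logic, the schemata can be chosen to terminate on finite inferences in every order of application iff the logic is decidable, to give closed tableaux of polynomial size iff it is in NP, and to give closed tableaux of polynomial height iff it is in PSPACE.
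\end{abstract}

\textbf{Keywords:} tableau methods, metatheory, global consequence, subformula property, termination, proof complexity.

\section*{Introduction and overview}

Jarmu\.zek and Gor\'e \cite{JG} develop a general theory of labelled tableaux for propositional logics. Their main result, the Tableau Metatheorem \cite[Theorem 5.9]{JG}, reduces the adequacy of a tableau system to two checks: the rules must be sound with respect to the models, and the models with respect to the rules. The theorem does not say for which logics such rules exist. It also gives no information on termination or on the size of proofs, and it leaves global consequence aside.

We determine the range of the metatheorem. Call a finite set of rule schemata with the subformula property a \emph{presentation} of a class of models if it passes both checks against some conservative enlargement of that class (Definition~\ref{d:pres}). Auxiliary labels and predicates are allowed. For a language with finitely many connectives, Theorem~\ref{t:conv} shows that only finitary structural logics have presentations, and gives the following equivalences for such logics.

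\begin{center}
\begin{tabular}{l|l}
There is a presentation & iff validity of finite inferences is\\ \hline
with no further requirement & recursively enumerable\\
terminating in every order of application & decidable\\
with closed tableaux of polynomial size & in NP\\
with closed tableaux of polynomial height & in PSPACE
\end{tabular}
\end{center}

\noindent In the first three lines no rule needs to branch. Before proving this we have to repair the metatheorem, because both of its equivalences fail as printed (Example~\ref{e:fail}). The repaired version, Theorem~\ref{t:meta}, also covers global premises, provided that every world of the model obtained from a branch is named on that branch.

General constructions of tableau systems usually start from a semantics of a special form: finite matrices \cite{CMV}, geometric frame conditions \cite{Neg}, or a suitable first-order specification \cite{ST}. In the last case Schmidt and Tishkovsky obtain termination, by a blocking mechanism, for logics that admit finite filtration. We assume nothing about the form of the semantics.

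The closest earlier results come from database theory.\footnote{The idea that auxiliary symbols turn a recursive axiomatization into a finite one goes back to Kleene \cite{Kle} and to Craig and Vaught \cite{CV}.} Rudolph and Thomazo \cite{RT} prove that existential rules express all recursively enumerable queries closed under homomorphisms. Bourgaux, Carral, Kr\"otzsch, Rudolph and Thomazo \cite{BCKRT} prove that for the decidable ones the rules can be chosen so that every \emph{fair} order of application terminates. If subformulae are treated as database elements, these results yield adequate tableau rules, and fair termination in the decidable case. We add three things.

First, we meet the semantic hypotheses of the metatheorem. These concern all saturated open sets, including those that arise from no inference. Second, our termination needs no fairness. Third, our simulation of machines has polynomial overhead and handles alternation, which gives the last two lines of the table. The devices borrowed from \cite{BCKRT} and \cite{KMR} are credited where they are used.

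Section~\ref{s:lang} fixes languages and models. Section~\ref{s:rules} contains the counterexample and the amended tableau notions. Section~\ref{s:facts} proves the metatheorem and Section~\ref{s:conv} its converse. Section~\ref{s:app} gives applications.

\section{Propositional languages and general semantics}\label{s:lang}

The set $\For$ of formulae is built from variables $p_1,p_2,\dots$ and a countable set $\Con$ of connectives. We use the tableau language of \cite{JG}.

\begin{defi}[Expressions]
A \emph{vocabulary} is a countable set of label symbols and predicate symbols, each with an arity, that contains a unary label symbol $w$. \emph{Indices} are natural numbers. A set $\LV$ of indices, with infinite complement and with $0\notin\LV$, is reserved for \emph{constants}. The \emph{positive expressions} are $\la A,\ell(\vec\imath\,)\ra$ and $r(\vec\imath\,)$, where $A\in\For$, $\ell$ is a label symbol and $r$ is a predicate symbol. Their \emph{negations} $\la{\sim}A,\ell(\vec\imath\,)\ra$ and ${\sim}r(\vec\imath\,)$ are expressions too.

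A set of expressions is \emph{b-inconsistent} if it contains an expression and its negation, and \emph{open} otherwise. It is \emph{co-infinite} if infinitely many non-constant indices do not occur in it. We put
\[\rt(X,A)=\{\la B,w(0)\ra: B\in X\}\cup\{\la{\sim}A,w(0)\ra\}.\]
\end{defi}

\begin{defi}[Model]
A \emph{model} has a universe $U$. It gives each $k$-ary predicate symbol a subset of $U^k$. It gives each $k$-ary label symbol a non-empty domain included in $U^k$, and a satisfaction relation between this domain and $\For$. The members of the domain of $w$ are the \emph{worlds}.

An \emph{assignment} $f$ maps indices to $U$, respecting any denotations fixed for constants. It satisfies $\la A,\ell(\vec\imath\,)\ra$ if $f(\vec\imath\,)$ lies in the domain of $\ell$ and satisfies $A$. It satisfies $\la{\sim}A,\ell(\vec\imath\,)\ra$ if $f(\vec\imath\,)$ lies in that domain and does not satisfy $A$. Relational expressions are read in the usual way. A model is \emph{suitable} for a set $Z$ if some assignment satisfies all members of $Z$.
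\end{defi}

As in \cite{JG}, no truth conditions are imposed. The identity symbol of \cite{JG}, if present, is one of the predicate symbols.

\begin{defi}[Semantic consequence]
Let $\M$ be a class of models. We write $X\models_\M A$ if $A$ holds at every world of a member of $\M$ at which all of $X$ holds. For $G\subseteq\For$, let $\M_G$ consist of the members of $\M$ in which $G$ holds at all worlds. Formula $A$ is a \emph{global consequence} of $G$ if $\emptyset\models_{\M_G}A$.
\end{defi}

The relation $\models_\M$ is \emph{finitary} if $X\models_\M A$ implies $Y\models_\M A$ for some finite $Y\subseteq X$. It is \emph{structural} if it is preserved by substitutions. A \emph{theory} is a set of formulae closed under $\models_\M$. The consequences of any set form a theory, and so do the formulae true at any world of a member of $\M$.

A \emph{finite inference} is a pair $(X,A)$ with $X$ finite, written as a word with binary subscripts on variables. We denote by $\Val(\M)$ the set of \emph{valid} finite inferences, that is, those with $X\models_\M A$.

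\section{Rules, branches and tableaux}\label{s:rules}

We first explain why the tableau notions of \cite{JG} need amending.

\begin{ex}[Failure of the printed metatheorem]\label{e:fail}
In this example only, we use the definitions of \cite[Section 4]{JG}, with $\LV=\emptyset$. A rule is a set of tuples $\la Z,Z_1,\dots,Z_n\ra$, where the input $Z$ is open and the outputs $Z_l$ are distinct proper supersets of $Z$. Call the sets $Z_l\setminus Z$ the additions. Two sets are similar if a bijection between their indices carries one onto the other. A tableau rule must satisfy four conditions.
\begin{itemize}
\item[(CS)] A set similar to an input is an input, with similar outputs.
\item[(CF)] Finite inputs have finite outputs.
\item[(CC)] The additions of each tuple are also made to a minimal finite subset of its input. That smaller tuple is its core.
\item[(CE)] If an open co-infinite $Z'\supset Z$ includes no set similar to any $Z_l$, then $Z'$ is the input of a tuple whose additions, made to the input of the core, give sets similar to the outputs of the core.
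\end{itemize}

Let $\Con=\{\vee\}$, and let the vocabulary consist of $w$ and a binary $r$. Let $\M$ be the class of reflexive Kripke models with classical $\vee$.

Let $\Gamma$ be a finite set of formulae, and $B_1,\dots,B_n$ further distinct formulae, all possibly prefixed by $\sim$. The rule $\R(\Gamma;B_1,\dots,B_n)$ applies to any open $Z$ that contains all of $\Gamma$, and none of the $B_l$, under some label $w(i)$. Its $l$-th output adds $\la B_l,w(i)\ra$. Such a rule satisfies the four conditions; in (CE), $Z'$ contains none of the additions, so the same ones can be made. We take all the rules
\[\R(A\vee B;A,B),\qquad \R({\sim}(A\vee B);{\sim}A),\qquad \R({\sim}(A\vee B);{\sim}B),\]
the first with a single output when $A=B$. We also take $\R(p\vee q,p\vee s;\,p,q,s)$ for three distinct variables $p,q,s$.

The last rule, $\R_{\rm ref}$, adds a missing loop $r(j,j)$ to an open set $Z$. Here $j$ must not occur in $Z$ if $Z$ has finitely many indices, and must occur in $Z$ otherwise. Conditions (CS) and (CF) are clear, and the core is $\la\emptyset,\{r(j,j)\}\ra$. For (CE), an open $Z'\supset Z$ fails to be an input only if it has infinitely many indices and a loop at each. It then includes a set similar to $Z\cup\{r(j,j)\}$: this very set if $Z$ has infinitely many indices, and otherwise $Z\cup\{r(j',j')\}$ for an index $j'$ of $Z'$ outside $Z$.

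All these rules preserve suitability. An open set to which none applies has a loop at each index and is decomposed with respect to $\vee$. Its indices therefore carry a reflexive Kripke model that satisfies it. Thus both hypotheses of \cite[Theorem 5.9]{JG} hold. Both equivalences nevertheless fail.

(a) In \cite{JG} a branch is complete if no rule applies to its union. A branch from $\rt(\emptyset,p)$ only adds loops at new indices, and never adds $r(0,0)$. So $\R_{\rm ref}$ applies to its union, whether that is finite or not. There is no complete branch, and $p$ is vacuously a branch consequence of $\emptyset$.

(b) Let $Z=\rt(\{p\vee q,p\vee s\},p)$ and $Z_B=Z\cup\{\la B,w(0)\ra\}$. The branch $\phi=(Z,Z_p)$ is closed. In any tableau containing $\phi$, every other branch has $Z_q$ or $Z_s$ as its second member. In the first case it is a redundant variant of $\phi$ in the sense of \cite[Definition 4.10]{JG}. Indeed, $\phi$ follows the tuple $\la Z,Z_p,Z_s\ra$, and the other branch takes the extra output of the longer tuple $\la Z,Z_p,Z_q,Z_s\ra$. The second case is symmetric. A complete tableau may omit redundant variants, so $\{\phi\}$ is a complete closed tableau for an invalid inference. \qed
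\end{ex}

We avoid these defects by generating each rule from its core, and by keeping all outputs of a rule application. The resulting format is familiar from coherent logic \cite{BC} and from the restricted chase \cite{BCKRT}. An \emph{index map} is a map from indices to indices that fixes $\LV$ pointwise. It acts on expressions in the obvious way.

\begin{defi}[Core, system]
A \emph{core} $P\by C_1\mid\dots\mid C_n$ consists of finite sets of expressions, with $n\ge1$. Its \emph{new} indices are the non-constant ones that do not occur in $P$. A \emph{system} $\TR$ is any set of cores.

A \emph{match} of a core in $Z$ is an index map $h$ with $hP\subseteq Z$; matches that agree on the indices of $P$ are identified. The match is \emph{fulfilled} if $h'C_l\subseteq Z$ for some $l$ and some index map $h'$ that agrees with $h$ on the indices of $P$. A set is \emph{saturated} if all matches of cores of $\TR$ in it are fulfilled.
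\end{defi}

\begin{defi}[Application, branch]
Let $h$ be a match in a co-infinite set $Z$. Let $h'$ agree with $h$ on the indices of $P$, and send the new indices injectively to non-constant indices outside $Z$. Passing from the input $Z$ to the outputs $Z\cup h'C_1,\dots,Z\cup h'C_n$ is a \emph{loose application}. It is an \emph{application} if $Z$ is open and $h$ is not fulfilled.

A \emph{branch} is a finite or infinite sequence of sets, each after the first being an output of an application to its predecessor. It is \emph{closed} if its union is b-inconsistent, and \emph{complete} if it is closed or its union is saturated. We write $X\vartriangleright_\TR A$ if, for some finite $Y\subseteq X$, all complete branches from $\rt(Y,A)$ are closed.
\end{defi}

\begin{defi}[Closed tableau]
A \emph{closed tableau} for $Z$ is a finite tree of sets with root $Z$ and b-inconsistent leaves, in which the children of each inner node are all the outputs of one application to it. A \emph{closed loose tableau} is defined in the same way from loose applications. The \emph{size} of such a tree is its number of nodes, and its \emph{height} is the length of its longest path.
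\end{defi}

The schemata displayed in \cite[Section 6]{JG} all define cores in this sense.\footnote{Neither format includes the other. The rule $\R_{\rm ref}$ is not generated by cores. The usual conjunction rule is, but it violates (CE) as printed, since it adds two formulae to $\{p\wedge q\}$ and only one to $\{p\wedge q,p\}$.}

\begin{defi}[Kinds of systems]
A system is \emph{finite} if its vocabulary and $\LV$ are finite, and it consists of all substitution instances of finitely many cores, called its \emph{schemata}. A finite system is \emph{analytic} if, in each schema, every formula in a set $C_l$ is a subformula of a formula in $P$. A system is \emph{non-branching} if $n=1$ in all its cores. It is \emph{terminating} if, for finite $X$, every branch from $\rt(X,A)$ is finite.
\end{defi}

Schemata thus carry no side conditions on formulae, and termination refers to all branches, complete or not.

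\section{Tableau metatheory facts}\label{s:facts}

\subsection{From closed tableaux to complete branches and back}

The two lemmas of this subsection hold for every system. The second is a form of the usual model existence argument \cite{Fit}.

\begin{lem}[On transferring tableaux]\label{l:transfer}
Let $Z$ have a closed loose tableau $T$, and let $gZ\subseteq S$ for an index map $g$. Then $S$ is not both open and saturated. If $S$ is co-infinite, it has a closed tableau whose size and height are at most those of $T$.
\end{lem}

\begin{proof}
We use induction on $T$. Both claims are trivial if $S$ is b-inconsistent. Otherwise $Z$ is open, so the root of $T$ has children $Z\cup h'C_l$ coming from a match $h$. Then $gh$ is a match in $S$.

Suppose that $gh$ is fulfilled, say $h''C_l\subseteq S$. For each new index $j$, redefine $g$ at $h'(j)$ to be $h''(j)$. This maps the $l$-th child into $S$, and the induction hypothesis gives both claims.

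Suppose that $gh$ is not fulfilled. Then $S$ is not saturated. If $S$ is co-infinite, apply the core to it, with outputs $S\cup h''C_l$. The same redefinition of $g$ maps each child into the corresponding output, and we apply the induction hypothesis to each child.
\end{proof}

\begin{lem}[On closed tableaux and saturated sets]\label{l:syn}
For a co-infinite set $Z$ the following are equivalent:
\begin{itemize}
\item[(a)] $Z$ has a closed tableau;
\item[(b)] some finite subset of $Z$ has a closed tableau;
\item[(c)] no open saturated set includes $Z$;
\item[(d)] all complete branches from $Z$ are closed.
\end{itemize}
\end{lem}

\begin{proof}
Assume (a), and choose a complementary pair in each leaf. Let $Z_0$ consist of the members of $Z$ that occur in these pairs or serve as premises of some application. The same steps give a closed loose tableau for the finite set $Z_0$, so Lemma~\ref{l:transfer} gives (b). That lemma also gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

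Suppose that (a) fails. There are countably many pairs of a core and a map on the indices of its premises. List them so that each occurs infinitely often, and go through the list starting with $Z$. Whenever the current pair is an unfulfilled match in the current set, apply it. Since the current set has no closed tableau, some output has none, and we continue with that output. All the sets so obtained are open. A match in their union is a match in one of them, and so is eventually fulfilled. Hence (d) fails.
\end{proof}

\subsection{Tableau Metatheorem for local and global consequence}

\begin{defi}[Soundness of rules and of models]\label{d:sound}
$\TR$ is \emph{sound} with respect to $\M$ if every member of $\M$ suitable for the input of an application is suitable for one of its outputs. It is \emph{weakly sound} if, whenever some member of $\M$ is suitable for the input, some member is suitable for an output.

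$\M$ is \emph{sound} with respect to $\TR$ if every open saturated set $S$ is satisfied by an assignment $f$ in a member of $\M$. An expression $e$ \emph{marks} an index $i$ occurring in it if every assignment satisfying $e$ in a member of $\M$ sends $i$ to a world. $\M$ is \emph{globally sound} if the model and $f$ can be chosen so that each world is $f(i)$ for an index $i$ marked by a member of $S$.\footnote{Definition 5.5 of \cite{JG} asks only that the formulae labelled by worlds be satisfied. This is all that the proofs of parts (2) and (3) below use. In Section~\ref{s:conv} we obtain the stronger form stated here.}
\end{defi}

For $G\subseteq\For$, let $\TR+G$ be $\TR$ together with the cores $e\by\la B,w(i)\ra$, where $B\in G$ and $e$ marks $i$. This adapts the global assumption rule of modal tableaux \cite{Fit}.

\begin{theo}[Tableau Metatheorem]\label{t:meta}
Let $\TR$ be a system and $\M$ a class of models.
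\begin{enumerate}
\item[(1)] $\TR$ is weakly sound and $\M$ is sound, with respect to each other, if and only if the co-infinite sets with a closed tableau are exactly those for which no member of $\M$ is suitable.
\item[(2)] In that case, for all $X$ and $A$, the following are equivalent: $X\models_\M A$; $X\vartriangleright_\TR A$; $\rt(Y,A)$ has a closed tableau for some finite $Y\subseteq X$.
\item[(3)] Let $\TR$ be sound and $\M$ globally sound. Then, for all $G$, $X$ and $A$, the following are equivalent: $X\models_{\M_G}A$; $X\vartriangleright_{\TR+G}A$; $\rt(Y,A)$ has a closed tableau in $\TR+G_0$ for some finite $Y\subseteq X$ and finite $G_0\subseteq G$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) Call a set satisfiable if a member of $\M$ is suitable for it. Assume the two soundness conditions. A satisfiable set has no closed tableau, since weak soundness would lead from the root to a satisfiable leaf. A co-infinite set with no closed tableau lies in an open saturated set by Lemma~\ref{l:syn}, and so is satisfiable.

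Conversely, assume the stated equivalence. If all outputs of an application are unsatisfiable, their closed tableaux combine into one for the input, which is therefore unsatisfiable. Next let $S$ be open and saturated, and take an injective index map $g$ with $gS$ co-infinite. Some index map sends $gS$ back to $S$, so $gS$ has no closed tableau by Lemma~\ref{l:transfer}. Hence an assignment $f$ satisfies $gS$ in a member of $\M$, and $fg$ satisfies $S$.

(2) By (1), $X\models_\M A$ iff $\rt(X,A)$ has a closed tableau. The rest follows from Lemmas~\ref{l:transfer} and~\ref{l:syn}.

(3) Soundness of $\TR$ passes to the subclass $\M_G$. The added cores are sound there too: if $f$ satisfies $he$, then $fh$ satisfies $e$, so $f(h(i))$ is a world and satisfies $G$.

Let $S$ be open and saturated for $\TR+G$. Take a model and an assignment $f$ given by global soundness. Each world is $f(i)$ for a marked $i$, and $S$ contains $\la B,w(i)\ra$ for all $B\in G$. So the model is in $\M_G$. Thus (2) applies to $\TR+G$ and $\M_G$. Finally, a closed tableau uses only finitely many cores.
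\end{proof}

Soundness of $\M$ would not suffice in (3). Take the usual cores for $\vee$, and let $\M$ consist of one model in which every classical valuation occurs at a world. Then $q$ is vacuously a global consequence of $p$, although $\rt(\{p\},q)$ is open and saturated for $\TR+\{p\}$.

\section{Converse of the metatheorem}\label{s:conv}

From now on $\Con$ is finite, and $\models$ stands for $\models_\M$. A system, in any vocabulary, is \emph{adequate} for $\M$ if the three statements of Theorem~\ref{t:meta}(2) are equivalent for all $X$ and $A$.

\begin{defi}[Presentation]\label{d:pres}
A class $\M^*$ of models, possibly for another vocabulary, is a \emph{conservative enlargement} of $\M$ if:
\begin{itemize}
\item for each member of $\M$ there is a member of $\M^*$ with the same worlds and the same formulae true at each world;
\item the relations $\models_{\M^*}$ and $\models_\M$ coincide.
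\end{itemize}
A \emph{presentation} of $\M$ is a finite analytic system $\TR$ such that $\TR$ and some conservative enlargement of $\M$ are sound with respect to each other.
\end{defi}

By Theorem~\ref{t:meta}, a presentation is adequate. To construct presentations, we assume until Subsection~\ref{ss:main} that $\models$ is finitary and structural.

\subsection{From the relation $\models$ to a program}

A schema can recognize that two formulae are equal, but not that they differ. We therefore use programs that make only positive tests and receive their information about inequality as part of the input.

An \emph{input} is a tuple $\la X,Y,E,N\ra$, where $X,Y\subseteq\For$, and $E,N$ are binary relations on the set $\Sub$ of subformulae of members of $X\cup Y$. It is \emph{honest} if $E$ is equality and $N$ is inequality. Its \emph{data} are generated from $\Sub$ and an object $\nil$ by forming ordered pairs. Formulae, $\nil$ and pairs are kept distinct. The \emph{tests} are $E(a,b)$, $N(a,b)$ and
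\[
\begin{array}{ll}
\Nm(a):\ a\in\Sub, & \Pair(a,b,z):\ z=(a,b),\\
\In^+(a):\ a\in X, & \In^-(a):\ a\in Y,\\
\multicolumn{2}{l}{r_c(a,b_1,\dots,b_m):\ a\in\Sub\text{ and }a=c(b_1,\dots,b_m),\quad\text{for }c\in\Con.}
\end{array}
\]

\begin{defi}[Program]
A \emph{program} has $k$ registers, finitely many states including $q_0$ and $q_{\rm acc}$, and finitely many instructions of the forms
\[q(\vec a),\Gamma\by q'(\vec b)\quad(\emph{move}),\qquad\qquad q(\vec a)\by q'(\vec a)\mid q''(\vec a)\quad(\emph{fork}).\]
Arguments are variables or $\nil$, and every variable on the right occurs on the left. The set $\Gamma$ is $\{\Pair(a_i,a_j,z)\}$, or $\{\Pair(z,z',a_i)\}$, or a finite set of tests other than $\Pair$.

A \emph{configuration} is a state with $k$ data. An instruction is executed by giving its variables values that make its tests true. An \emph{accepting tree} is a finite tree of configurations whose leaves have state $q_{\rm acc}$, and whose inner nodes have one child obtained by a move or two obtained by a fork. The root of such a tree is \emph{winning}. The program \emph{accepts} the input if the initial configuration $q_0(\nil,\dots,\nil)$ is winning.
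\end{defi}

We consider three properties of programs.
\begin{itemize}
\item[(P1)] If an honest input $\la X,Y,=,\neq\ra$, finite or not, is accepted, then $X\models A$ for some $A\in Y$.
\item[(P2)] If $(X,A)\in\Val(\M)$, then $\la X,\{A\},E,\Sub^2\setminus E\ra$ is accepted for every $E\subseteq\Sub^2$.
\item[(P3)] If $X$ is finite, then only finitely many configurations are reachable from the initial one on $\la X,\{A\},\Sub^2,\neq\ra$.
\end{itemize}

\begin{lem}[On the existence of programs]\label{l:prog}
(a) Let an alternating Turing machine accept $\Val(\M)$. Then there is a program with (P1) and (P2) that does not use $E$ or $N$, and that has no forks unless the machine has universal states.

Moreover, let $(X,A)$ be a finite inference of length $n$. Suppose that, after its variables are renamed bijectively to $p_1,\dots,p_m$, the machine has an accepting computation tree on it of size $S$ and height $H$. Then the program accepts $\la X,\{A\},\emptyset,\emptyset\ra$ by a tree of size $n^{O(1)}+O(S)$ and height $n^{O(1)}+O(H)$.

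(b) If $\Val(\M)$ is decidable, there is a program without forks that has (P1), (P2) and (P3).
\end{lem}

\begin{proof}
Moves can copy registers, test them for equality by repeating a variable, test for $\nil$, and form and split pairs. So a program can keep stacks of formulae and stacks of bits, the bits being $\nil$ and $(\nil,\nil)$. No negative test is needed for this, since a stack or a bit is either $\nil$ or a pair. Representing a tape by two stacks, we simulate each machine step by a bounded number of instructions. Forks are needed only for universal steps.

Both programs use the following subroutine. It is given the code of a finite inference $(X',A')$ in the variables $p_1,\dots,p_m$, and a stack $B_1,\dots,B_m$ of members of $\Sub$. For each formula of $X'$ it chooses a member of $X$, and for $A'$ it chooses a member of $Y$. It reads each coded formula in prefix order, and decomposes the chosen formula in parallel by the tests $r_c$, keeping pending parts on a stack. When it meets $p_i$ opposite a formula $B$, it requires $B_i=B$ in its \emph{equality version}, and $E(B_i,B)$ in its \emph{$E$-version}.

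The subroutine takes polynomially many moves. On an honest input, either version can succeed iff the substitution $\sigma\colon p_i\mapsto B_i$ satisfies $\sigma X'\subseteq X$ and $\sigma A'\in Y$.

(a) The program guesses $(X',A')$ and $B_1,\dots,B_m$, runs the equality version, and then simulates the machine on $(X',A')$. If it accepts, then $X'\models A'$. Structurality gives $\sigma X'\models\sigma A'$, and (P1) follows. For (P2) and the bounds, it guesses the renamed copy of $(X,A)$, which is valid if $(X,A)$ is, and takes the original variables as the $B_i$.

(b) The program may accept at once if it finds $a$ with $N(a,a)$, or $a,b,b'$ with $E(a,b)$, $E(a,b')$ and $N(b,b')$. Alternatively, it does the following.
\begin{enumerate}
\item It chooses members $B_1,\dots,B_m$ of $\Sub$ one at a time. After choosing $B_j$, it tests $N(B_i,B_j)$ for all $i<j$ before going on.
\item It chooses a member of $\Sub$ and passes to an immediate subformula some number $d$ of times, counting the steps.
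\item Using the decision procedure, it lists the valid finite inferences whose formulae have depth at most $d$ and variables among $p_1,\dots,p_m$. There are finitely many candidates, since $\Con$ is finite.
\item It chooses one of them, runs the $E$-version, and accepts if that succeeds.
\end{enumerate}

On an honest input immediate acceptance is impossible, and (P1) follows as in (a).

In (P2), if immediate acceptance is impossible, then $E$ is reflexive and Euclidean, and hence an equivalence relation. Let $B_1,\dots,B_m$ represent its classes, and let $d$ be the greatest depth in $\Sub$. Let $\tau$ send each variable $p\in\Sub$ to the $p_i$ with $E(B_i,p)$. By structurality, $(\tau X,\tau A)$ is on the list of step~3. Step~4 succeeds when each of its formulae is compared with a formula from which it came.

In (P3), the $B_i$ that pass step~1 are distinct, so $m\le|\Sub|$. The number $d$ is bounded by the greatest depth in $\Sub$. Each of the finitely many outcomes of steps 1 and 2 is followed by a halting computation with finitely many choices.
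\end{proof}

\subsection{From a program to tableau rules}

We associate with a program $\Pi$ a finite system $\TR_\Pi$, with $\LV=\emptyset$. It collects the formulae at a world into lists, called \emph{sessions}. Each session has its own names for subformulae, so that formulae added to a world later do not disturb an existing session. This will give the soundness of models. Within a session, the system forms lists of guesses about which names are equal. These lists are called \emph{stages}, and $\Pi$ is run at each stage.

Both kinds of list are made by one device.\footnote{Recording membership by a loop, which then blocks repetitions, is a technique of Kr\"otzsch, Marx and Rudolph \cite{KMR}. Guessing equalities, and replacing branching by sets of guesses, are taken from \cite{BCKRT}.} It has a ternary predicate $\Back$, and, for each \emph{item} $\alpha$, a source $\Src(\alpha,x)$ and a link $\Lk(\alpha,x,u,v)$. The link says that $v$ is $u$ extended by $\alpha$, and the \emph{origin} $x$ serves as the empty list. We call $\alpha$ a \emph{member} of $v$ when the loop $\Lk(\alpha,x,v,v)$ is present. The schemata are:
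\begin{itemize}
\item[(L1)] $\Src(\alpha,x)\by\Back(x,x,x)$
\item[(L2)] $\Back(x,u,x),\ \Src(\alpha,x)\by\Lk(\alpha,x,u,v),\ \Back(x,v,v)$
\item[(L3)] $\Back(x,v,u'),\ \Lk(\alpha,x,u,u')\by\Back(x,v,u),\ \Lk(\alpha,x,v,v)$.
\end{itemize}
Thus (L3) walks back from $v$ to the origin, recording members, and (L2) can extend $v$ only after this walk is finished.

\medskip\noindent\emph{Sessions.} The items are $(+,B)$ and $(-,B)$ for formulae $B$. Their sources are $\la B,w(x)\ra$ and $\la{\sim}B,w(x)\ra$ respectively, and their links are $\la B,\ell^\pm(x,u,v)\ra$.\footnote{In \cite{JG} satisfaction depends on a tuple and not on a label symbol. To conform to this, repeat the last argument of $\ell^-$. The four label symbols $w,\nu,\ell^+,\ell^-$ of our system then have distinct arities.} We take (L1)--(L3) for these items, and also
\begin{itemize}
\item[(L4)] $\Lk(\alpha,x,u,v)\by\Src(\alpha,x)$.
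\end{itemize}
All remaining schemata are called \emph{internal}. Each concerns one session $u$. \emph{Every symbol introduced from here on has $u$ as an additional first argument, which we do not display.}

\medskip\noindent\emph{Names.} With a label symbol $\nu$, for each $m$-ary $c\in\Con$ and each $1\le i\le m$, we take:
\begin{itemize}
\item[(S1)] $\la B,\ell^\pm(x,u,u)\ra\by\la B,\nu(a)\ra$
\item[(S2)] $\la c(B_1,\dots,B_m),\nu(a)\ra\by\la B_i,\nu(b)\ra$
\item[(S3)] $\la B,\nu(a)\ra\by\Nm(a)$
\item[(S4)] $\la B,\ell^\pm(x,u,u)\ra,\ \la B,\nu(a)\ra\by\In^\pm(a)$
\item[(S5)] $\la c(B_1,\dots,B_m),\nu(a)\ra,\ \la B_1,\nu(b_1)\ra,\dots,\la B_m,\nu(b_m)\ra\by r_c(a,\vec b)$.
\end{itemize}

\noindent\emph{Stages.} We take a second copy of (L1)--(L3), with origin $u$ and a predicate $\Back'$. Its items are the \emph{guesses} $(+,a,b)$ and $(-,a,b)$, read as $a=b$ and $a\ne b$. The source of either is $\{\Nm(a),\Nm(b)\}$, and the link from $s$ to $s'$ is $e^\pm(s,s',a,b)$. We add:
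\begin{itemize}
\item[(G1)] $e^+(s,s,a,b)\by\Eq(s,a,b)$ \quad and \quad $e^-(s,s,a,b)\by\Neq(s,a,b)$
\item[(G2)] $e^+(s,s',a,b),\ e^-(s,s'',a,b),\ \Acc(s'),\ \Acc(s'')\by\Acc(s)$
\item[(G3)] $\Acc(u)\by{\sim}\Acc(u)$.
\end{itemize}

\noindent\emph{Computation.} For all states $q$ and all $1\le i,j\le k$ we take:
\begin{itemize}
\item[(C1)] $\Back'(s,u)\by q_0(s,u,\dots,u)$
\item[(C2)] $q(s,\vec a)\by\Cell(s,a_i,a_j,s)$
\item[(C3)] $\Cell(s,a,b,s)\by\Cell(s,a,b,z),\ \Neq(z,y,y)$
\item[(C4)] $q_{\rm acc}(s,\vec a)\by\Acc(s)$
\item[(C5)] the translation of each instruction of $\Pi$.
\end{itemize}
The translation replaces $\nil$ by $u$, and $q(\vec a)$ by $q(s,\vec a)$. It replaces $E(a,b)$ by $\Eq(s,a,b)$, and $N(a,b)$ by $\Neq(s,a,b)$. It replaces $\Pair(a,b,z)$ by the two premises $\Cell(s,a,b,z)$ and $\Neq(z,y,y)$, and keeps the other tests. Here $u,s,y$ are distinct from the variables of the instruction.

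The form of (C3) is what gives termination without fairness. A guess $a\ne a$ might make the program run for ever at stage $s$. But the program can see this guess only through $\Neq(s,a,a)$, and that same expression fulfils every match of (C3) at $s$, with $z=s$ and $y=a$.\footnote{Stopping a computation by supplying dummy witnesses is the ``emergency brake'' of \cite{KMR,BCKRT}. Here no further application is needed to activate the brake, so no order of applications can postpone it.}

The system $\TR_\Pi$ is finite and analytic, and only forks make it branch. The only schemata with new indices are (L2), in both copies, and (S1), (S2) and (C3).

\subsection{From a valid inference to a closed tableau}

\begin{lem}[On closed tableaux]\label{l:closed}
(a) If $\Pi$ has (P2) and $(X,A)\in\Val(\M)$, then $\rt(X,A)$ has a closed tableau in $\TR_\Pi$.

(b) Let $(X,A)$ be a finite inference of length $n$. If $\Pi$ accepts $\la X,\{A\},\emptyset,\emptyset\ra$ by a tree of size $S$ and height $H$, then $\rt(X,A)$ has a closed tableau of size $O(n^2+S)$ and height $O(n^2+H)$.
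\end{lem}

\begin{proof}
By Lemma~\ref{l:transfer}, we may use loose applications. After (L1), a list of length $j$ is extended by one use of (L2) and $j+1$ uses of (L3). So $O(n^2)$ steps give a session $u$ whose members are $(-,A)$ and all $(+,B)$ with $B\in X$. Another $O(n)$ steps give each subformula one name and derive all true tests $\Nm$, $\In^\pm$ and $r_c$ for these names. We also derive $\Back'(u,u)$.

Suppose that $\Back'(s,u)$ is present, together with the expressions $\Eq(s,a,b)$ and $\Neq(s,a,b)$ for relations $E$ and $N$ such that $\Pi$ accepts $\la X,\{A\},E,N\ra$. We apply (C1) and follow an accepting tree by (C5). We represent $\nil$ by $u$ and each formula by its name. When a pair is first formed on a path, (C2) and (C3) supply an index for it, and that index is used for the pair from then on. Each instruction costs at most three steps. By (C4), every path ends with $\Acc(s)$.

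For (b), do this with $s=u$ and close every path by (G3).

For (a), enumerate the ordered pairs of names. Build a full binary tree of stages that makes both guesses about the $j$-th pair at level $j$. After (G1), each leaf stage carries some relation $E$ and its complement. By (P2), we can derive $\Acc(s)$ for the leaf stages $s$ in turn, on every path of the tableau. Then (G2) gives $\Acc(u)$, and (G3) closes each path.
\end{proof}

\begin{lem}[On termination]\label{l:term}
If $\Pi$ has (P3), then $\TR_\Pi$ is terminating.
\end{lem}

\begin{proof}
Fix a branch from $\rt(X,A)$, with $X$ finite. Only subformulae of $X\cup\{A\}$ occur on it, and each application adds an expression. So it is enough to show that finitely many indices are created.

Consider either list device, with a fixed origin $x$. The indices created by (L2) form a tree with root $x$, whose edges are labelled by items. Each of (L1)--(L3) preserves the following two statements, and no other schema produces these expressions.
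\begin{itemize}
\item Every link is an edge of the tree, or a loop at some $v$ whose item labels an edge between $x$ and $v$.
\item If $\Back(x,v,u)$ is present, then $u$ lies on the path from $x$ to $v$, and all items between $u$ and $v$ are members of $v$.
\end{itemize}
Suppose that $\Back(x,u,x)$ is present and $\alpha$ occurs between $x$ and $u$. Then the match of (L2) for $u$ and $\alpha$ is fulfilled with $v=u$. It is also fulfilled once $u$ has an $\alpha$-child. So no item is repeated along a path or among the edges leaving a node, and finitely many items give a finite tree.

For sessions the only origin is $0$, and (L4) adds nothing. Hence there are finitely many sessions. Within a session, (S1) and (S2) apply only to a formula that has no name yet. So each subformula has at most one name, and each name belongs to one formula. There are therefore finitely many guesses and finitely many stages, counting $u$ itself as a stage.

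Expressions $q(s,\dots)$ and $\Cell(s,\dots)$ arise only when $s$ is a stage. It remains to bound the applications of (C3) at one stage $s$ of one session $u$. There are none once some $\Neq(s,y,y)$ is present. So consider the part of the branch before that happens, which may be the whole branch.

In this part, $\Neq(s,a,b)$ holds only for names of different formulae. The translation of $\Pair(a,b,z)$ holds at $s$ only if (C3) created $z$ at $s$ for $(a,b)$, and this happens at most once for each $(a,b)$. Give $u$ the value $\nil$, give each name its formula, and give each such $z$ the pair of the values of $a$ and $b$. By induction along the branch, this valuation is injective and is defined on all register entries at $s$. By the same induction, it turns every $q(s,\vec a)$ present into a configuration reachable on $\la X,\{A\},\Sub^2,\ne\ra$.

By (P3) there are finitely many such expressions. Hence (C2) produces finitely many premises for (C3), and each is used at most once.
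\end{proof}

\subsection{From a saturated set to a model}

A core is \emph{valid} in a model if every assignment satisfying $P$ can be changed on the new indices so as to satisfy some $C_l$. Let $\M_\Pi$ be the class of models in which all cores of $\TR_\Pi$ are valid. Clearly $\TR_\Pi$ is sound with respect to $\M_\Pi$.

Soundness of the models is harder. An arbitrary saturated set may contain meaningless sessions and configurations. We must give every formula a truth value at every world without making any of these active.

\begin{lem}[On extending saturated sets]\label{l:ext}
Let $\Pi$ have (P1), and let $Z$ be open and saturated for $\TR_\Pi$. Let $W$ be a non-empty set that contains every $x$ such that the label $w(x)$ occurs in $Z$, and whose other elements do not occur in $Z$. For $x\in W$, let $T_x$ be a theory containing every $B$ with $\la B,w(x)\ra\in Z$ and no $B$ with $\la{\sim}B,w(x)\ra\in Z$.

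Then some member of $\M_\Pi$ has $W$ as its set of worlds, makes exactly $T_x$ true at each $x$, and satisfies $Z$ when each index of $Z$ denotes itself.
\end{lem}

\begin{proof}
We allow arbitrary objects as indices and build a saturated set $Z^*\supseteq Z$.

\emph{Step 1: sessions.} Let $Z_1$ be $Z$ together with the following expressions, for each $x\in W$: $\Back(x,x,x)$, all $\la B,w(x)\ra$ with $B\in T_x$, and all $\la{\sim}B,w(x)\ra$ with $B\notin T_x$. Close $Z_1$ under (L2) and (L3) for sessions in $\omega$ rounds, using a new object $v$ once for each match of (L2). Call these objects \emph{new sessions}.

We claim that every expression added to $Z_1$ is $\Back(x,v,u)$ or $\Lk(\alpha,x,u,v)$, where $v$ is a new session, $x$ is the origin for which $v$ was created, and, in the case of a link, $\Src(\alpha,x)\in Z_1$. This is clear for (L2). Consider a match of (L3), with premises $\Back(x,v,u')$ and $\Lk(\alpha,x,u,u')$, and assume the claim for earlier rounds.

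If $v$ is new, then $x$ is its origin. The link was either added earlier or lies in $Z$, which is saturated for (L4). In both cases $\Src(\alpha,x)\in Z_1$, as required.

If $v$ is not new, then $\Back(x,v,u')\in Z_1$. So $u'$ is not new, and the link lies in $Z$. By (L4) and (L1), $\Back(x,x,x)\in Z$, and hence $\Back(x,v,u')\in Z$. The match is thus already fulfilled in $Z$, and nothing is added. This proves the claim.

Now all matches of (L1)--(L4) for sessions are fulfilled. A match of an internal schema whose session is not new has all its premises in $Z$, and so is fulfilled too. Step 2 does not affect either fact.

\emph{Step 2: inside a new session.} Let $v$ be new, with origin $x$. Let $X_v$ and $Y_v$ be the sets of formulae $B$ such that $(+,B)$, respectively $(-,B)$, is a member of $v$. Their union is non-empty by (L3). By the claim, $X_v\subseteq T_x$ and $Y_v\cap T_x=\emptyset$. Since $T_x$ is a theory, (P1) shows that $\Pi$ does not accept the honest input $I=\la X_v,Y_v,=,\ne\ra$.

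Take a separate copy $D$ of the data of $I$, with $\nil$ identified with $v$, and one more object $\star$. We use just two stages: $v$ holds the true guesses, and $\star$ holds all guesses. With undisplayed argument $v$, add:
\begin{itemize}
\item $\la B,\nu(B)\ra$ for $B\in\Sub$, and all tests $\Nm$, $\In^\pm$, $r_c$ true in $I$;
\item $\Back'(v,v)$, $\Back'(\star,\star)$ and $\Back'(\star,v)$;
\item for guesses about members of $\Sub$, a link from $v$ to $v$ for each true one, from $v$ to $\star$ for each false one, and from $\star$ to $\star$ for each one, together with the resulting conclusions of (G1);
\item $q(v,\vec a)$ for each configuration $q(\vec a)$ that is not winning on $I$;
\item $\Cell(v,a,b,v)$, $\Cell(v,a,b,z)$ and $\Neq(z,z,z)$, for $a,b\in D$ and $z=(a,b)$;
\item $\Acc(\star)$, and all $q(\star,\vec a)$ and $\Cell(\star,a,b,\star)$ with arguments in $D\cup\{\star\}$.
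\end{itemize}

The first three items fulfil (S1)--(S5), the stage copy of (L1)--(L3), and (G1). Since $\Acc(v)$ is absent, (G3) has no match. Nor has (G2) a match with $s=v$, because one of two opposite guesses is true and its link leads to $v$. For $s=\star$ the conclusion of (G2) is present.

At $\star$, the conclusions of (C1), (C2), (C4) and (C5) are all present. Schema (C3) is fulfilled with $z=\star$ and any $y\in\Sub$.

At $v$, the fifth item fulfils (C2) and (C3). Schema (C1) is fulfilled because $I$ is not accepted, and (C4) has no match. No $\Neq(v,y,y)$ is present, so a translated test holds at $v$ exactly when the test is true in $I$. A move from a non-winning configuration leads to a non-winning one, and a fork from it has a non-winning successor. Hence (C5) is fulfilled.

\emph{Step 3: the model.} Let $Z^*$ result from carrying out Step 2 for all new sessions. It is saturated. It is also open, because $Z_1$ is open and every later expression is positive and contains an object outside $Z_1$.

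Take the indices of $Z^*$ as the universe. Give $w$ the domain $W$, and give each other label symbol all tuples of its arity. Make a positive expression true iff it belongs to $Z^*$. Since $Z^*$ is open, all its members are then true.

Conversely, every true instance of a premise of a core belongs to $Z^*$. Indeed, the only negative premises have the form $\la{\sim}B,w(x)\ra$, and their true instances were put into $Z_1$. Saturation of $Z^*$ therefore makes every core valid.
\end{proof}

\begin{lem}[On mutual soundness]\label{l:mutual}
If $\Pi$ has (P1) and (P2), then $\TR_\Pi$ is a presentation of $\M$.
\end{lem}

\begin{proof}
We first show that $\M_\Pi$ is sound with respect to $\TR_\Pi$. Let $Z$ be open and saturated. Let $W$ be the set of $x$ such that $w(x)$ occurs in $Z$, or a new singleton if there is no such $x$. Let $T_x$ be the set of consequences of $X_x=\{B:\la B,w(x)\ra\in Z\}$.

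Suppose that $\la{\sim}A,w(x)\ra\in Z$ and $A\in T_x$. Then $Y\models A$ for a finite $Y\subseteq X_x$, so $\rt(Y,A)$ has a closed tableau by Lemma~\ref{l:closed}. An index map sending $0$ to $x$ carries this root into $Z$, contrary to Lemma~\ref{l:transfer}. Hence Lemma~\ref{l:ext} applies and gives a member of $\M_\Pi$ suitable for $Z$.

Next we show that $\M_\Pi$ is a conservative enlargement of $\M$. The empty set is saturated, since every core has a premise. Apply Lemma~\ref{l:ext} with $Z=\emptyset$, with $W$ the worlds of a given member of $\M$, and with $T_x$ the formulae true at $x$. This gives the first condition of Definition~\ref{d:pres}. In particular, $X\models_{\M_\Pi}A$ implies $X\models A$.

If $X\models A$, then $\rt(Y,A)$ has a closed tableau for some finite $Y\subseteq X$, by Lemma~\ref{l:closed}. Soundness of $\TR_\Pi$ with respect to $\M_\Pi$ then gives $X\models_{\M_\Pi}A$.
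\end{proof}

\subsection{Converse Metatheorem}\label{ss:main}

\begin{theo}[Converse Tableau Metatheorem]\label{t:conv}
Let $\Con$ be finite, and let $\M$ be any class of models. The following are equivalent:
\begin{itemize}
\item[(i)] $\models_\M$ is finitary and structural, and $\Val(\M)$ is recursively enumerable;
\item[(ii)] $\M$ has a presentation;
\item[(iii)] some finite system is adequate for $\M$.
\end{itemize}
If these hold, then:
\begin{itemize}
\item[(a)] $\M$ has a terminating presentation iff $\Val(\M)$ is decidable;
\item[(b)] $\M$ has a presentation in which valid finite inferences have closed tableaux of size polynomial in their length iff $\Val(\M)\in\mathrm{NP}$;
\item[(c)] $\M$ has a presentation in which valid finite inferences have closed tableaux of height polynomial in their length iff $\Val(\M)\in\mathrm{PSPACE}$.
\end{itemize}
In (ii), (a) and (b) the presentation can be taken non-branching. In all cases it can be chosen so that the schemata containing formulae depend only on $\Con$.
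\end{theo}

\begin{proof}
(i)$\Rightarrow$(ii). Apply Lemma~\ref{l:prog}(a) to an ordinary Turing machine accepting $\Val(\M)$, and then apply Lemma~\ref{l:mutual}.

(ii)$\Rightarrow$(iii). Apply Theorem~\ref{t:meta} to the conservative enlargement.

(iii)$\Rightarrow$(i). Branch consequence is finitary by definition. A substitution turns a closed tableau of a finite system into a closed loose tableau, so Lemma~\ref{l:transfer} gives structurality. The closed tableaux with finite roots can be effectively enumerated.

We turn to the right-to-left directions of (a)--(c). For (a), use Lemmas~\ref{l:prog}(b), \ref{l:term} and~\ref{l:mutual}. For (b), apply Lemmas~\ref{l:prog}(a), \ref{l:closed}(b) and~\ref{l:mutual} to a nondeterministic polynomial-time machine. For (c), apply them to an alternating polynomial-time machine, which exists because PSPACE equals alternating polynomial time \cite{CKS}. Only this last program needs forks. In each system the schemata containing formulae are (L1)--(L4) for sessions and (S1)--(S5).

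For the left-to-right directions, fix a presentation and a finite inference of length $n$. By analyticity, only subformulae of the inference occur. By renaming, we may always introduce the least available new indices. A set reached after $j$ applications then has a description of length polynomial in $n+j$. Since the schemata are fixed, the applications to it can be listed in time polynomial in $n+j$.

In (a), expand leaves until each is b-inconsistent or saturated. This stops, by termination and K\"onig's lemma. If all leaves are b-inconsistent, the inference is valid. Otherwise its root lies in an open saturated set, and it is invalid by Lemma~\ref{l:syn} and adequacy.

In (b), guess a closed tableau within the size bound and verify it.

In (c), choose an application existentially and one of its outputs universally, and repeat. Accept if a b-inconsistent set is reached within the height bound. This takes alternating polynomial time, so $\Val(\M)\in\mathrm{PSPACE}$ by \cite{CKS}.
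\end{proof}

\section{Applications of the metatheory}\label{s:app}

We keep the assumption that $\Con$ is finite. Every consequence relation in Tarski's sense has the form $\models_\M$: take one model for each theory, with a single world at which exactly that theory holds. So Theorem~\ref{t:conv} applies to any such relation, in particular to the global consequence of any class of models. It also applies to the finite inferences of a logic that is not finitary.

\begin{coro}[Decidable logics]
Let $\vdash$ be a structural consequence relation that is decidable on finite inferences. Then there is a finite, analytic, non-branching and terminating system in which, for finite $X$, $\rt(X,A)$ has a closed tableau iff $X\vdash A$.
\end{coro}

\begin{proof}
The relation ``$Y\vdash A$ for some finite $Y\subseteq X$'' is a finitary structural consequence relation with the same finite inferences. Apply Theorem~\ref{t:conv}(a).
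\end{proof}

This includes the local consequence of every decidable normal modal logic. Some of these logics lack the finite model property \cite{Gab}, so termination for them cannot come from filtration of Kripke models. There is no conflict, since the model that Lemma~\ref{l:ext} attaches to a finite branch need not be a Kripke model.

Estimating proofs is among the problems listed at the end of \cite{JG}. Recall that a proof system for a set of words, in the sense of Cook and Reckhow \cite{CR}, is a polynomial-time function whose range is that set.

\begin{coro}[Size of proofs]
Let $\models_\M$ be finitary and structural, and let $Q$ be a proof system for $\Val(\M)$. Then $\M$ has a non-branching presentation in which every inference with a $Q$-proof of length $L$ has a closed tableau of size polynomial in $L$.
\end{coro}

\begin{proof}
Take the machine that guesses a $Q$-proof and checks that it proves the given inference up to a bijective renaming of variables. It accepts exactly $\Val(\M)$. An inference with a proof of length $L$ has length polynomial in $L$, and its renamed copy is accepted in time polynomial in $L$. Apply Lemmas~\ref{l:prog}(a), \ref{l:closed}(b) and~\ref{l:mutual}.
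\end{proof}

So, once auxiliary labels are allowed, the subformula property costs at most a polynomial in proof size. By Theorem~\ref{t:conv}(b), classical logic has a presentation with closed tableaux of polynomial size iff $\mathrm{NP}=\mathrm{coNP}$. Intuitionistic logic and the local consequence relations of $\mathbf K$ and $\mathbf{S4}$ are PSPACE-complete \cite{Sta,Lad}. They therefore have presentations with closed tableaux of polynomial height, and they have presentations with closed tableaux of polynomial size iff $\mathrm{NP}=\mathrm{PSPACE}$.

The systems built here simulate machines, and we do not propose them for practical proof search. They show how far the method of \cite{JG} reaches when the vocabulary may be chosen freely. We leave two questions open. Parts (a) and (b) of Theorem~\ref{t:conv} use different programs, and we do not know whether every finitary structural logic in NP has one presentation that is both terminating and polynomially bounded. We also have no characterization for the case in which the vocabulary and the class of models must be kept exactly as given.

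\end{document}
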